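# INTERACTION SPLINE MODELS ON CURVED DOMAINS AND THEIR EXACT MINIMAX RISKS

Claude

*Autonomous unpublished manuscript*

We study regression functions on a bounded Lipschitz domain in $\mathbb R^d$ that have square integrable mixed derivatives up to order $m>d/2$ in each variable and, locally, no interactions of more than $r$ variables. The $N$ data points lie on a grid, the noise is Gaussian and the squared error is averaged over the data points. Under two geometric conditions, the minimax risk is asymptotic to an explicit constant times $\{V_r(\log N)^{r-1}/N\}^{2m/(2m+1)}$, where $V_r$ integrates the number of connected components of the coordinate sections of the domain. The conditions hold for almost every rotation of any $C^s$ domain with $s>2-2/d$. This threshold cannot be lowered. For $d\ge3$ and $1<s<2-2/d$ we construct a $C^s$ domain on which, in every orientation, the minimax risk is at least $N^{-2m/(2m+\gamma)-o(1)}$, where $\gamma=(d-1)(2-s)/s>1$. A matching upper bound holds for almost every rotation of every $C^s$ domain.

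*AMS subject classifications.* 62G08, 62C20, 46E35, 35P20.

*Key words and phrases.* Mixed smoothness, minimax lower bound, Pinsker constant, Weyl law, Vitushkin variation.

## 1. Introduction.

Suppose that

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

where the $\mathbf x_i$'s lie in a domain $\Omega\subset\mathbb R^d$ and the $\varepsilon_i$'s are independent $N(0,\sigma^2)$ variables. An interaction spline model of order $r$ requires the mixed derivatives of $f$, up to order $m$ in each variable, to be square integrable, and it excludes interactions of more than $r$ variables. Its attraction is a rate of convergence that hardly depends on $d$.

Chen (1991) studied these models on the unit cube, with a grid design and $2m>d$, and stated the rate $N^{-2m/(2m+1)}$. A logarithmic correction is needed when $r\ge2$, because the last integral in his Section 4 diverges as soon as it involves two variables. Lin (2000) showed that the optimal rate on the cube is

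$$\{(\log N)^{r-1}/N\}^{2m/(2m+1)}.\tag{2}$$

Dai and Chien (2017) treat lattice designs and Kalogridis (2026) treats more general estimators. For exact constants in tensor product spaces, see Ingster and Stepanova (2009) and Kühn, Sickel and Ullrich (2015).

These results concern product domains, where the eigenvalues of the penalty are products of univariate eigenvalues. Covariates often fill a region of another shape, and it is then natural to assume smoothness on that region only. For isotropic smoothness this does not affect the rate on a Lipschitz domain [Utreras (1988)], since functions extend to the whole space. For mixed smoothness such an extension is impossible even from a ball.

In this article we determine how far the theory for the cube carries over. Under two geometric conditions, we find the minimax risk, with its constant, for every order $r$. The domain enters through a single number $V_r(\Omega)$, which counts the components of its coordinate sections. The conditions hold for every $C^2$ domain with nonvanishing Gaussian curvature. They also hold for almost every rotation of every $C^s$ domain with $s>2-2/d$, so that in general position two derivatives of the boundary suffice in all dimensions. For $1<s<2-2/d$ we construct a domain on which all estimators lose a power of $N$, however the axes are chosen. We also show that no $C^s$ domain loses a larger power on a set of rotations of positive measure.

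Several of the ideas used are classical. We pass from eigenvalues to risks by the theorem of Pinsker (1980), and we count eigenvalues by Carleman's method of integrating the diagonal of the resolvent. The average of $V_r$ over rotations is a multiple of Vitushkin's $r$th variation; see Yomdin and Comte (2004). Boundary bumps are a familiar source of extra Neumann eigenvalues for the Laplacian [Netrusov and Safarov (2005)], although there they affect the leading term only for non-Lipschitz boundaries.

Section 2 sets up the models. Section 3 gives the risks and reduces them to eigenvalue estimates, which are proved in Section 4.

## 2. Interaction spline models on a domain.

Throughout, $d\ge2$, $m$ is an integer with $2m>d$, $1\le r\le d$, and $\Omega$ is a bounded connected open set with Lipschitz boundary. Lebesgue measure is denoted by $|\cdot|$, and $c,C$ are positive constants that may change from line to line.

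For an open set $G\subset\mathbb R^q$ let

$$|f|_G^2=\int_Gf^2,\qquad \|f\|_G^2=\sum_{\alpha\in\{0,\dots,m\}^q}|D^\alpha f|_G^2 .$$

The model space is

$$H_r(\Omega)=\{f:\ \|f\|_\Omega<\infty,\ D^\alpha f=0\text{ whenever }\alpha\text{ has more than }r\text{ nonzero entries}\}.$$

It is a Hilbert space contained in the ordinary Sobolev space of order $m$. It therefore embeds compactly in $L_2(\Omega)$ and has a reproducing kernel.

On a cube, $H_d$ is the Hilbert tensor product of univariate Sobolev spaces, and $H_r$ is Chen's model with all interactions up to order $r$, under an equivalent norm. On other domains the absence of higher interactions is a local property. For the distinction between local and global additivity, see Chateauneuf and Wakker (1993).

The space cannot in general be obtained by restriction from a cube. On the unit ball, $(1-x_1)^{m-1/2}$ belongs to $H_1$. Its $m$th derivative is not square integrable along the first axis, so it is not the restriction of a member of the tensor product space.

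The data points are the $N$ points of $\Omega\cap n^{-1}\mathbb Z^d$, and $n\to\infty$. Thus $N=|\Omega|n^d\{1+O(1/n)\}$. Fix $M>0$ and put

$$R_N=\frac1N\sum_{i=1}^N\{\hat f(\mathbf x_i)-f(\mathbf x_i)\}^2,\qquad R_N^*(\Omega)=\inf_{\hat f}\sup_{f\in\mathcal F}ER_N,$$

where $\mathcal F=\{f\in H_r(\Omega):\|f\|_\Omega^2\le|\Omega|M^2\}$ and the infimum is over all estimators. The interaction spline $\hat f_\lambda$ minimizes

$$\frac1N\sum_{i=1}^N\{y_i-f(\mathbf x_i)\}^2+\frac{\lambda}{|\Omega|}\|f\|_\Omega^2$$

over $H_r(\Omega)$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the quadratic form $|f|_\Omega^2$ on $H_r(\Omega)$. Write

$$\mu_j=t_j^{-2m},\qquad \Lambda(T)=\#\{j:t_j\le T\},$$

and note that $t_j\ge1$. Let $\mu_{j,N}$ be the ordered eigenvalues of $q_N(f)=|\Omega|N^{-1}\sum_if(\mathbf x_i)^2$. Diagonalizing $q_N$ turns (1) into the problem of estimating a vector in the ellipsoid

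$$\Theta_N=\Big\{\theta:\sum_j\theta_j^2/\mu_{j,N}\le M^2\Big\}$$

under squared error, from independent $N(\theta_j,\sigma^2/N)$ observations. Here $\theta_j=0$ if $\mu_{j,N}=0$. The spline multiplies the $j$th observation by $\mu_{j,N}/(\mu_{j,N}+\lambda)$.

We now describe the geometry. For $S\subset\{1,\dots,d\}$ write $x=(x_S,x_{S^c})$. For a set $G$ and $u\in\mathbb R^S$, let $G_u=\{z:(u,z)\in G\}$. If $S^c$ is empty, $\mathbb R^{S^c}$ is a single point of measure one. Define

$$V_r(\Omega)=\sum_{|S|=r}\int_{\mathbb R^S}\#\{\text{connected components of }\Omega_u\}\,du.$$

A box always has sides parallel to the axes. Let $b(x)$ be the supremum of the volumes of the open boxes $B$ with $x\in B\subset\Omega$. We use two conditions.

**(A)** For each $S$ with $|S|=r$ and almost every $u\in\mathbb R^S$, distinct components of $\Omega_u$ lie in distinct components of $(\overline\Omega)_u$.

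**(B)** $\int_\Omega b(x)^{-1}\,dx<\infty$.

Finally, for $1<s\le2$, we call $\Omega$ a $C^s$ domain if $\Omega=\{\rho>0\}$, where $\nabla\rho$ is locally Hölder continuous with exponent $s-1$ and does not vanish on $\{\rho=0\}$. We put

$$\gamma=\frac{(d-1)(2-s)}{s}.$$

Then $\gamma<1$ exactly when $s>2-2/d$.

## 3. Convergence rates.

The assumptions of Section 2 are in force in all three theorems. "Almost every rotation" refers to Haar measure. When $\Omega$ is rotated, the axes and the lattice stay fixed.

**THEOREM 1.** *Suppose* (A) *and* (B) *hold. Then $0<V_r(\Omega)<\infty$ and*

$$R_N^*(\Omega)\sim\{(2m+1)M^2\}^{\frac1{2m+1}}\left\{\frac{m}{m+1}\cdot\frac{\sigma^2V_r(\Omega)}{\pi^r(r-1)!\,(2m+1)^{r-1}}\cdot\frac{(\log N)^{r-1}}N\right\}^{\frac{2m}{2m+1}}.\tag{3}$$

*If $\lambda$ equals* (2), *the maximum risk of $\hat f_\lambda$ over $\mathcal F$ is of the same order.*

**THEOREM 2.** (i) *If $\Omega$ is a $C^s$ domain with $2-2/d<s\le2$, then* (A), (B) *and* (3) *hold for $U\Omega$ for almost every rotation $U$.*

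(ii) *If $\partial\Omega$ is twice continuously differentiable and its Gaussian curvature vanishes nowhere, they hold for every $U$.*

**THEOREM 3.** *Let $d\ge3$ and $1<s\le2-2/d$.*

(i) *For every $C^s$ domain $\Omega$ and almost every rotation $U$,*
$$R_N^*(U\Omega)\le N^{-2m/(2m+\gamma)+o(1)}.$$

(ii) *There is a $C^s$ domain $\Omega$, arbitrarily close to the unit ball in the $C^1$ sense, such that for every rotation $U$ and every $r$,*
$$R_N^*(U\Omega)\ge N^{-2m/(2m+\gamma)-o(1)}.$$

PROOF OF THEOREMS 1–3. Let $\mathcal R(\Theta,\tau)$ be the minimax risk over a set $\Theta$ in the Gaussian sequence model with variance $\tau$. Take $\tau=\sigma^2/N$ and $\Theta=\{\theta:\sum t_j^{2m}\theta_j^2\le M^2\}$. Lemma 1 below gives

$$|\mu_{j,N}/\mu_j-1|\le Ct_j/n\quad(t_j\le n),\qquad \mu_{j,N}/\mu_j\le C(t_j/n)^d\quad(t_j\ge n).\tag{4}$$

Since $2m>d$, we have $N^{1/2m}=o(n)$. Hence $\mu_{j,N}/\mu_j\to1$ uniformly over the $j$'s with $\mu_j\ge1/N$. For the other $j$'s, $\mu_{j,N}\le C/N$, so deleting these coordinates changes the minimax risk over either ellipsoid by $O(1/N)$. Dilating a parameter set by $a\ge1$ multiplies its minimax risk by at most $a^2$, by scaling and monotonicity in $\tau$. Therefore

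$$R_N^*(\Omega)=\{1+o(1)\}\mathcal R(\Theta,\tau)+O(1/N).\tag{5}$$

Put $L(T)=T(\log T)^{r-1}$. Lemma 5 shows that, under (A) and (B),

$$\Lambda(T)\sim\frac{V_r(\Omega)}{\pi^r(r-1)!}\,L(T).\tag{6}$$

Pinsker's (1980) theorem states that, as $\tau\to0$,

$$\mathcal R(\Theta,\tau)\sim\tau\sum_j\{1-(t_j/T)^m\}_+,\qquad\text{where}\quad \tau\sum_jt_j^m(T^m-t_j^m)_+=M^2.$$

By (6) and integration by parts, these relations become

$$\mathcal R(\Theta,\tau)\sim\frac{m}{m+1}\tau\Lambda(T),\qquad \frac{m}{(m+1)(2m+1)}\tau T^{2m}\Lambda(T)\sim M^2.$$

The second gives $\log T\sim(\log N)/(2m+1)$. Eliminating $T$ yields (3).

For the spline, let $\lambda$ equal (2) and put $T=\lambda^{-1/2m}$, so that $T\le n$ eventually. The squared bias is at most $\lambda M^2$. By (4) and $2m-d\ge1$,

$$\frac{\mu_{j,N}}{\mu_{j,N}+\lambda}\le C\min(1,T/t_j).$$

By (6), the variance is thus at most $CL(T)/N=O(\lambda)$. This proves Theorem 1. Theorem 2 follows from it and Lemma 6.

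In the two parts of Theorem 3, Lemmas 6 and 7 give, respectively,

$$\Lambda(T)\le T^{\gamma+o(1)}\qquad\text{and}\qquad\Lambda(T)\ge T^{\gamma-o(1)}.$$

The estimator that retains only the coordinates with $t_j\le T$ has risk at most $\tau\Lambda(T)+M^2T^{-2m}$ on $\Theta$. Taking $T=N^{1/(2m+\gamma)}$ and using (5) proves (i).

For (ii), fix $0<\gamma'<\gamma$ and let $T=cN^{1/(2m+\gamma')}$ and $k=\lfloor T^{\gamma'}\rfloor$. For small $c$ and large $N$, $\Theta$ contains the cube $[-\sqrt\tau,\sqrt\tau]^k$ in its first $k$ coordinates. The uniform prior on the vertices has Bayes risk at least $ck\tau\ge cN^{-2m/(2m+\gamma')}$. Use (5) and let $\gamma'\uparrow\gamma$. □

For the unit cube $V_r=\binom dr$, and for every domain $V_d=|\Omega|$. For a convex domain, (A) is automatic and $V_r$ is the sum of the volumes of its projections on the $r$-dimensional coordinate subspaces. A hole can increase the risk. The annulus $a<|x|<1$ in the plane has $V_1=4(1+a)$, while the disk has $V_1=4$.

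According to the dimensionality reduction principle of Stone (1985), additive structure should give the univariate rate. Theorem 3 shows a limit to the local form of that principle. As $s\downarrow1$, the effective dimension $\gamma$ tends to $d-1$, even for $r=1$. On such domains mixed smoothness saves little more than one dimension over the isotropic rate $N^{-2m/(2m+d)}$ of Stone (1982).

Two questions remain open. At $s=2-2/d$ we obtain the power of $N$ but do not decide whether (3) holds for almost every rotation. Also, (B) is only shown to be sufficient. It can fail at a sharp corner pointing in an oblique direction, and we do not determine the risk for such domains.

## 4. Technical details.

For $T\ge1$ define

$$Q_G(f)=|f|_G^2+T^{-2m}\|f\|_G^2,\qquad K_T(x)=\sup_{0\ne f\in H_r(\Omega)}\frac{f(x)^2}{Q_\Omega(f)}.$$

Let $\phi_j$ be the eigenfunctions belonging to the $\mu_j$'s, normalized in $L_2(\Omega)$. Then

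$$K_T(x)=\sum_j\frac{\phi_j(x)^2}{1+(t_j/T)^{2m}},\qquad\int_\Omega K_T=\sum_j\frac1{1+(t_j/T)^{2m}}.\tag{7}$$

We use Karamata's theorem for Stieltjes transforms [Bingham, Goldie and Teugels (1987), Theorem 1.7.4] in the following form. Put $J_m=\int_0^\infty(1+t^{2m})^{-1}dt$. For any positive sequence $t_j\to\infty$, any $a>0$ and any integer $q\ge1$,

$$\#\{j:t_j\le T\}\sim aT(\log T)^{q-1}\iff\sum_j\frac1{1+(t_j/T)^{2m}}\sim aJ_mT(\log T)^{q-1}.\tag{8}$$

Write $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $c_q=J_m/\{\pi^q(q-1)!\}$.

**LEMMA 1.** *The bounds* (4) *hold. Moreover, for $f\in H_r(\Omega)$, $T\ge1$ and $0<a\le1$,*

$$\int_{\Omega\cap\{\delta<a\}}f^2\le CaT\,Q_\Omega(f).\tag{9}$$

PROOF. A Lipschitz domain has an extension operator that is bounded simultaneously on $L_2$ and on the ordinary Sobolev space of order $m$ [Stein (1970), Chapter VI]. Let $F$ be the extension of $f$. By Plancherel's identity,

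$$\int(D^\alpha F)^2\le CT^{2|\alpha|}Q_\Omega(f),\qquad|\alpha|\le m.\tag{10}$$

Cover $\partial\Omega$ by finitely many Lipschitz graphs. Near each, the strip $\{\delta<a\}$ meets every line in the graph direction in a set of length $O(a)$. On such a line, $\sup F^2\le2\int|F||\nabla F|$. With (10), this proves (9), and it does so for $F$ on the whole strip.

Suppose $T\le n$. On the cube of side $1/n$ centered at each lattice point, let $\bar F$ equal the value of $F$ at that point. The Sobolev and Poincaré inequalities on these cubes give

$$\int(F-\bar F)^2\le C\sum_{1\le|\alpha|\le m}n^{-2|\alpha|}\int(D^\alpha F)^2\le C(T/n)^2Q_\Omega(f).$$

The union of the cubes centered at data points differs from $\Omega$ only within a strip of width $O(1/n)$. Hence

$$\big|q_N(f)-|f|_\Omega^2\big|\le C(T/n)Q_\Omega(f).$$

If $T\ge n$, apply the Sobolev inequality on the disjoint cubes of side $1/T$ centered at the data points. By (10), $q_N(f)\le C(T/n)^dQ_\Omega(f)$. The min–max principle, with $T=t_j$, now gives (4). □

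For an open cube $I\subset\mathbb R^q$, $q\ge1$, let $k_T^I(u)$ be the supremum of $g(u)^2/Q_I(g)$ over nonzero $g$ with $\|g\|_I<\infty$. Let $k_T^{I,0}(u)$ be the supremum over nonzero $g\in C_c^\infty(I)$.

**LEMMA 2.** *For fixed $I$, both $\int_Ik_T^I$ and $\int_Ik_T^{I,0}$ are asymptotic to $c_q|I|T(\log T)^{q-1}$. Also $\sup_Ik_T^I\le C_IT(\log T)^{q-1}$ for $T\ge2$.*

PROOF. On an interval of length $\ell$, let $e_j$ be $L_2$-orthonormal eigenfunctions with $\|e_j\|=a_j^m$, where $1\le a_1\le a_2\le\cdots$. On the periodic subspace, Fourier series give $a_j\sim\pi j/\ell$. The closure of $C_c^\infty$, the periodic subspace and the full Sobolev space are nested with finite codimensions. So $a_j\sim\pi j/\ell$ for all three.

On $I$ the eigenfunctions are products. The number of positive integer $q$-tuples with product at most $X$ is asymptotic to $X(\log X)^{q-1}/(q-1)!$, and tuples having an entry below a fixed bound contribute a smaller order. Thus

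$$\#\{a_{j_1}\cdots a_{j_q}\le T\}\sim\frac{|I|\,T(\log T)^{q-1}}{\pi^q(q-1)!}.$$

The first assertion follows from the analogue of (7) and from (8).

For $A\ge1$ we have the univariate inequality $g(t)^2\le C(A|g|^2+A^{1-2m}\|g\|^2)$. Applied to $g=\sum_{a_j\le A}e_j(t)e_j$, it gives $\sum_{a_j\le A}e_j(t)^2\le CA$. Grouping the $a_j$'s dyadically in each variable, we obtain

$$k_T^I(u)\le C\sum_{k\ge0}\frac{(k+1)^{q-1}2^k}{1+(2^k/T)^{2m}}\le CT(\log T)^{q-1}.\qquad\square$$

On a box $B=I_1\times\cdots\times I_d$, let $P_i$ denote averaging over $x_i\in I_i$, and put

$$I_S=\prod_{i\in S}I_i,\qquad\Delta_S=\prod_{i\in S}(1-P_i),\qquad f_S=\Delta_S\prod_{i\notin S}P_i\,f.$$

Then $f=\sum_Sf_S$ is the usual analysis of variance decomposition, and the $P_i$'s are orthogonal projections for $Q_B$. The function $\Delta_Sg$ is an average of mixed differences of $g$ in the variables of $S$. Hence

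$$\Big(\prod_{i\in S}\partial_i\Big)g=0\quad\text{implies}\quad\Delta_Sg=0.\tag{11}$$

In particular, $f_S=0$ if $f\in H_r(B)$ and $|S|>r$.

**LEMMA 3.** *For $T\ge2$ and $x\in\Omega$,*

$$K_T(x)\le\frac{CL(T)}{b(x)},\qquad\Lambda(T)\le CL(T)\int_{\Omega\cap\{\delta\ge c/T\}}\frac{dx}{b(x)}.$$

PROOF. Let $x\in B\subset\Omega$. Rescale the box $B$ to the unit cube $I$, and let $g$ be the rescaled $f$. The sides of $B$ are at most $\operatorname{diam}\Omega$, so $Q_I(g)\le CQ_\Omega(f)/|B|$. Lemma 2, applied to the components $g_S$ with $|S|\le r$, gives $\sup g^2\le CL(T)Q_I(g)$. This proves the first bound.

If $t_j\le T$, then $Q_\Omega(\phi_j)\le2$. For small $c$, (9) shows that at least half of $\int\phi_j^2$ comes from $\{\delta\ge c/T\}$. By (7), $\Lambda(T)\le4\int_{\Omega\cap\{\delta\ge c/T\}}K_T$. □

For $|S|=r$ and $x\in\Omega$, let $\omega_S(x)$ be the measure of the component of $\Omega_{x_S}$ that contains $x_{S^c}$. This function is positive and lower semicontinuous. The integral of $1/\omega_S$ over each component of a section is one. Hence

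$$h(x)=\sum_{|S|=r}\frac1{\omega_S(x)}\qquad\text{satisfies}\qquad\int_\Omega h=V_r(\Omega).\tag{12}$$

The next lemma identifies $h$ as the local density of eigenvalues. The reason is that an interaction of the highest order is constant along each component of a section, so its cost is proportional to the size of that component.

**LEMMA 4.** *Suppose* (A) *holds. For almost every $x\in\Omega$, every $\eta\in(0,1)$ and all sufficiently small cubes $B$ centered at $x$,*

$$\frac{h(x)|B|}{1+2\eta}\le\liminf_{T\to\infty}\frac{\int_BK_T}{c_rL(T)}\le\limsup_{T\to\infty}\frac{\int_BK_T}{c_rL(T)}\le\frac{1+\eta}{1-\eta}\,h(x)|B|.$$

PROOF. Write $\omega_S=\omega_S(x)$, and let $D_S$ be the corresponding component. Sums over $S$ are over $|S|=r$.

*Upper bound.* Choose a connected open set $G_S\ni x_{S^c}$ with compact closure in $D_S$ and $|G_S|>(1-\eta)\omega_S$. If $B=\prod I_i$ is small enough, then $B\subset I_S\times G_S\subset\Omega$, and

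$$G_S'=\{z\in G_S:\ z_i\notin\overline{I_i}\text{ for all }i\notin S\}$$

still has measure greater than $(1-\eta)\omega_S$. The sets $E_S=I_S\times G_S'$ are disjoint, because a point $y\in E_S$ determines $S$ as $\{i:y_i\in I_i\}$.

Let $f\in H_r(\Omega)$, with components $f_S$ on $B$. For $k\notin S$, (11) gives $\partial_k\Delta_Sf=0$ on $I_S\times G_S$. Since $G_S$ is connected, $\Delta_Sf(u,z)=f_S(u)$ there. Let $g_S(u)$ be the average of $f(u,z)$ over $z\in G_S'$. Then $f_S=\Delta_Sg_S$. By the projection property and Jensen's inequality,

$$(1-\eta)\sum_S\omega_SQ_{I_S}(f_S)\le\sum_S|G_S'|\,Q_{I_S}(g_S)\le\sum_SQ_{E_S}(f)\le Q_\Omega(f).$$

The Cauchy–Schwarz inequality now gives, for $y\in B$,

$$\Big\{\sum_Sf_S(y_S)\Big\}^2\le\frac{Q_\Omega(f)}{1-\eta}\sum_S\frac{k_T^{I_S}(y_S)}{\omega_S}.$$

By Lemma 2, the squares of the components of order less than $r$ are at most $o(L(T))Q_\Omega(f)$, uniformly in $f$ and $y\in B$. Therefore

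$$K_T(y)\le\frac{1+\eta}{1-\eta}\sum_S\frac{k_T^{I_S}(y_S)}{\omega_S}+o(L(T)).$$

Integrate over $B$ and apply Lemma 2.

*Lower bound.* Since $|\partial\Omega|=0$, for almost every $x$ and all $S$ the point $u=x_S$ has the property in (A) and satisfies $|(\partial\Omega)_u|=0$. The component of the compact set $(\overline\Omega)_u$ containing $D_S$ then has measure $\omega_S$.

A component of a compact set is the intersection of the relatively open and closed subsets containing it. Hence there is a bounded open set $W_S\supset D_S$ with

$$|W_S|<(1+\eta)\omega_S,\qquad\partial W_S\cap(\overline\Omega)_u=\varnothing.$$

If the side $\ell$ of $B$ is small, then $B\subset\Omega$, $I_{S^c}\subset W_S$, and $\overline{I_S}\times\partial W_S$ does not meet $\overline\Omega$. So for $g_S\in C_c^\infty(I_S)$ the function

$$F_S(y)=g_S(y_S)1_{W_S}(y_{S^c})$$

belongs to $H_r(\Omega)$, and $Q_\Omega(F_S)\le|W_S|Q_{I_S}(g_S)$.

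Let $S\ne S'$. On the intersection of the supports of $F_S$ and $F_{S'}$, a variable in $S'\setminus S$ is confined to an interval of length $\ell$. That intersection therefore contributes at most $C\ell Q_{I_S}(g_S)$ to $Q_\Omega(F_S)$, and likewise for $S'$. The cross term is thus at most $C\ell\{Q_{I_S}(g_S)Q_{I_{S'}}(g_{S'})\}^{1/2}$ in absolute value. For small $\ell$ and all $T$ it follows that

$$Q_\Omega\Big(\sum_SF_S\Big)\le(1+2\eta)\sum_S\omega_SQ_{I_S}(g_S).$$

On $B$ we have $\sum F_S(y)=\sum g_S(y_S)$. Optimizing over the $g_S$'s gives

$$K_T(y)\ge\frac1{1+2\eta}\sum_S\frac{k_T^{I_S,0}(y_S)}{\omega_S},\qquad y\in B.$$

Integrate and apply Lemma 2 again. □

**LEMMA 5.** *Under* (A) *and* (B), *$0<V_r(\Omega)<\infty$ and* (6) *holds.*

PROOF. We have $\omega_S(x)\ge b(x)/(\operatorname{diam}\Omega)^r$, so $0<h\le C/b$ and $h$ is integrable. Fix $\eta\in(0,1/2)$. At a Lebesgue point $x$ of $h$, the ratio of $h(x)|B|$ to $\int_Bh$ tends to one as $B$ shrinks.

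By Vitali's covering theorem, there are finitely many disjoint cubes in $\Omega$ that satisfy the conclusion of Lemma 4, have this ratio within $\eta$ of one, and leave uncovered a set $E$ with $\int_E1/b<\eta$. Then $\int_Eh\le C\eta$, and Lemma 3 gives $\int_EK_T\le C\eta L(T)$. Sum over the cubes, let $T\to\infty$ and then let $\eta\to0$. By (12),

$$\int_\Omega K_T\sim c_rV_r(\Omega)L(T).$$

Now (7) and (8) give (6). □

**LEMMA 6.** *Let $\Omega$ be a $C^s$ domain, $1<s\le2$.*

(i) *If $\gamma<1$, almost every rotation of $\Omega$ satisfies* (A) *and* (B).

(ii) *If $\gamma\ge1$, almost every rotation satisfies $\Lambda(T)\le T^{\gamma+o(1)}$.*

(iii) *Under the hypothesis of Theorem* 2(ii), *every rotation satisfies* (A) *and* (B).

PROOF. Put $\beta=s-1$, and let $\nu=\nabla\rho/|\nabla\rho|$ near the boundary. The constants in (13) and (14) below do not depend on the orientation. Away from the boundary $b$ is bounded below. For $x\in\Omega$ near the boundary and $|\xi|\le1$,

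$$\rho(x+\xi)\ge c\,\delta(x)+\sum_i\{\partial_i\rho(x)\xi_i-C|\xi_i|^s\}.$$

Give $\xi_i$ the sign of $\nu_i(x)$, with a fixed choice if $\nu_i(x)=0$, and let

$$|\xi_i|\le c'\max\{|\nu_i(x)|^{1/\beta},\delta(x)^{1/s}\}.$$

For small $c'$, the $i$th summand is nonnegative if the first term attains the maximum, and it is at least $-C(c')^s\delta(x)$ otherwise. So the closed box traced by $x+\xi$ lies in $\Omega$, and

$$\frac1{b(x)}\le C\prod_{i=1}^d\max\{|\nu_i(x)|,\delta(x)^{\beta/s}\}^{-1/\beta}.\tag{13}$$

Let $U$ be a random rotation and let $b_U$ be the function $b$ of $U\Omega$. The vector $U\nu(x)$ is uniform on the sphere. On the part of the sphere where a given coordinate is largest in absolute value, that coordinate is bounded away from zero and the other $d-1$ have a bounded joint density. Hence, with $\delta=\delta(x)$,

$$E\frac1{b_U(Ux)}\le C\Big\{\int_0^1\max(t,\delta^{\beta/s})^{-1/\beta}dt\Big\}^{d-1}\le C\delta^{-\gamma}\{\log(e/\delta)\}^{d-1}.\tag{14}$$

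Also $|\{\delta<a\}|\le Ca$ for $a\le1$. If $\gamma<1$, Fubini's theorem therefore gives (B) almost surely. If $\gamma\ge1$, it shows that almost surely $\int_{U\Omega}\delta^{\gamma-1+\eta}/b_U<\infty$ for every rational $\eta>0$. Lemma 3 then gives $\Lambda(T)\le CL(T)T^{\gamma-1+\eta}$, which proves (ii).

We turn to (A), which is trivial for $r=d$. Let $|S|=r<d$, and let $Z_S$ be the set of boundary points of the rotated domain at which the normal lies in $\mathbb R^S$. Cover $\partial\Omega$ by the $O(w^{1-d})$ balls of radius $w$ centered at a maximal $w$-separated subset, and rotate the balls with the domain.

A ball can meet $Z_S$ only if the normal at its center satisfies $|\nu_{S^c}|\le Cw^\beta$. This has probability $O(w^{\beta(d-r)})$. If the ball contains $p\in Z_S$, the part of the boundary in the ball lies within $Cw^s$ of the tangent plane at $p$. Its projection on $\mathbb R^S$ then has measure $O(w^{r-1+s})$. The measure of the projection of $Z_S$ is thus bounded by a random variable with mean

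$$O\big(w^{1-d+\beta(d-r)+r-1+s}\big)=O\big(w^{s-(d-r)(2-s)}\big).$$

If $\gamma<1$, this tends to zero with $w$, so the projection is almost surely a null set. For $u$ outside it, the section of the closed domain is a compact $C^1$ manifold with boundary, and its interior is the section of the open domain. The two have corresponding components. This proves (A) and completes (i).

For (iii), take $s=2$ and fix the orientation. The Gauss map is a local diffeomorphism of a compact manifold, so it carries surface measure to a measure with bounded density on the sphere. Write points near the boundary as $x=p+\delta\nu(p)$ with $p\in\partial\Omega$. Then $|\nu(x)-\nu(p)|\le C\delta$, so (13) holds with $\nu(p)$ in place of $\nu(x)$. Integration over $p$ now replaces the expectation in (14), and (B) follows.

Likewise, the set $\{p:|\nu_{S^c}(p)|\le Cw\}$ has area $O(w^{d-r})$, so $O(w^{1-r})$ of the balls meet $Z_S$. Their projections have total measure $O(w^2)$, and (A) follows as before. □

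It remains to construct the example. Its boundary carries bumps at many scales. In any direction, the summit of a bump is flat enough for many bumps of the next scale to form summits of their own.

**LEMMA 7.** *Let $1<s<2$. There is a $C^s$ domain, arbitrarily close to the unit ball in the $C^1$ sense, every rotation of which satisfies $\Lambda(T)\ge T^{\gamma-o(1)}$ for every $r$.*

PROOF. Put $\beta=s-1$ and $w_l=2^{-(l+l_0)^2}$ for $l\ge0$. The integer $l_0$ will be large, and the constants in the construction do not depend on it. Let $\psi$ be a smooth function with $0\le\psi\le1$, supported in the open unit ball and equal to one on the ball of radius $1/2$.

Start with $\rho_0(x)=(1-|x|^2)/2$. Given $\rho_{l-1}$, choose a maximal $4w_l$-separated subset $X_l$ of $\Sigma_{l-1}=\{\rho_{l-1}=0\}$ and set

$$g_l(x)=w_l^s\sum_{p\in X_l}\psi\Big(\frac{x-p}{w_l}\Big),\qquad\rho_l=\rho_{l-1}+g_l.$$

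Let $\rho=\lim\rho_l$ and $\Omega=\{\rho>0\}$.

The derivatives of $g_l$ of order $k\le2$ are bounded by $Cw_l^{s-k}$. Consequently

$$\sum_l|\nabla g_l(x)-\nabla g_l(y)|\le C\sum_l\min(w_l^\beta,\,w_l^{\beta-1}|x-y|)\le C|x-y|^\beta.$$

For large $l_0$, $\rho$ and all the $\rho_l$'s are as close to $\rho_0$ in $C^1$ as we please. Their zero sets are then radial graphs uniformly $C^1$-close to the unit sphere, on which their gradients have length in $[1/2,2]$. Thus $\Omega$ is a $C^s$ domain. We also have

$$|\nabla^2\rho_l|\le Cw_l^{s-2},\qquad0\le\rho-\rho_l\le Cw_{l+1}^s.\tag{15}$$

Fix any orthonormal coordinate system, and let $\mathbf e$ be its first unit vector. Call $p\in X_l$ *good* if

$$|\nabla\rho_{l-1}(p)+a\mathbf e|\le w_l^\beta/40\qquad\text{for some }a\in[1/2,2].$$

Let $N_l$ be the number of good points in $X_l$. For a good $p$, write $w=w_l$ and $z(x)=a\,\mathbf e\cdot(x-p)/w^s$. Taylor's formula and (15) give

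$$\Big|\frac{\rho(x)}{w^s}-\psi\Big(\frac{x-p}w\Big)+z(x)\Big|\le\frac1{20}+C\Big(\frac{w_l}{w_{l-1}}\Big)^{2-s}+C\Big(\frac{w_{l+1}}{w_l}\Big)^s\le\frac1{10}\tag{16}$$

for $|x-p|\le2w$. The same bound holds with $\rho_l$ in place of $\rho$.

*Each good point supplies a function.* Fix a nonzero $\chi\in C_c^\infty(1/4,1/2)$ and define, on $\Omega$,

$$f_p(x)=\chi(z(x))\,1\{|x-p|<2w\}.$$

By (16), a point of $\Omega$ with $|x-p|\le2w$ and $z(x)\ge1/4$ satisfies $|x-p|<w$. So $f_p$ is smooth on $\Omega$ and is locally a function of the first coordinate alone. Hence $f_p\in H_1(\Omega)\subset H_r(\Omega)$.

Again by (16), $\Omega$ contains every point with $|x-p|\le w/2$ and $z(x)\le1/2$. Therefore

$$|f_p|_\Omega^2\ge cw^{d-1+s},\qquad\|f_p\|_\Omega^2\le Cw^{-2ms}w^{d-1+s}.$$

The functions $f_p$, for good $p\in X_l$, have disjoint supports. The min–max principle gives

$$\Lambda(Cw_l^{-s})\ge N_l.\tag{17}$$

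*Good points multiply.* For a good $p\in X_l$, let $p^*$ maximize $\mathbf e\cdot x$ over $\{\rho_l\ge0,\ |x-p|\le2w_l\}$. By (16), $z(p^*)\ge1/2$, and hence $|p^*-p|<w_l$. It follows that $p^*\in\Sigma_l$ and $\nabla\rho_l(p^*)=-a^*\mathbf e$ for some $a^*\in[1/2,2]$. By (15), every point of $X_{l+1}$ within distance

$$\varrho_l=c\,w_{l+1}^\beta w_l^{2-s}$$

of $p^*$ is good. For large $l_0$ we have $8w_{l+1}\le\varrho_l\le w_l$.

The part of $\Sigma_l$ within $\varrho_l/2$ of $p^*$ has area at least $c\varrho_l^{d-1}$. By maximality it is covered by balls of radius $4w_{l+1}$ centered in $X_{l+1}$, and each such ball covers an area of at most $Cw_{l+1}^{d-1}$. So at least $c(\varrho_l/w_{l+1})^{d-1}$ good points lie within $\varrho_l$ of $p^*$. They lie in the open ball of radius $2w_l$ about $p$, and these balls are disjoint for different $p$'s. Since $(2-s)(d-1)=s\gamma$,

$$N_{l+1}\ge c\,(w_l/w_{l+1})^{s\gamma}N_l.$$

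The same argument applies for $l=0$ with $p^*=\mathbf e$ and $N_0=1$. Thus

$$N_l\ge c^l(w_0/w_l)^{s\gamma}=w_l^{-s\gamma+o(1)},$$

because $l=o(\log(1/w_l))$. Finally $\log w_{l+1}/\log w_l\to1$, so (17) and the monotonicity of $\Lambda$ give $\Lambda(T)\ge T^{\gamma-o(1)}$ as $T\to\infty$. □

## REFERENCES

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

CHATEAUNEUF, A. and WAKKER, P. (1993). From local to global additive representation. *J. Math. Econom.* **22** 523–545.

CHEN, Z. (1991). Interaction spline models and their convergence rates. *Ann. Statist.* **19** 1855–1868.

DAI, X. and CHIEN, P. (2017). Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850.

INGSTER, YU. I. and STEPANOVA, N. (2009). Estimation and detection of functions from weighted tensor product spaces. *Math. Methods Statist.* **18** 310–340.

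KALOGRIDIS, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

KÜHN, T., SICKEL, W. and ULLRICH, T. (2015). Approximation of mixed order Sobolev functions on the $d$-torus: Asymptotics, preasymptotics and $d$-dependence. *Constr. Approx.* **42** 353–398.

LIN, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* **28** 734–755.

NETRUSOV, YU. and SAFAROV, YU. (2005). Weyl asymptotic formula for the Laplacian on domains with rough boundaries. *Comm. Math. Phys.* **253** 481–509.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

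STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

UTRERAS, F. (1988). Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* **52** 1–27.

YOMDIN, Y. and COMTE, G. (2004). *Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math.* **1834**. Springer, Berlin.
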